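# AN ELEMENTARY VIEW OF WEAK CONVERGENCE IN SCALE SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Chaudhuri and Marron (2000) gives a Gaussian limit for the scale space surface of a kernel density estimate, and for its derivatives, over compact ranges of location and positive bandwidth. We give an elementary proof, valid for every smooth integrable kernel that obeys their two derivative bounds. The centered surface is the integral of a function whose expected squared $L^2$ norm is bounded, so tightness follows from the Cauchy–Schwarz and Markov inequalities. No maximal inequality, chaining or metric entropy is used. The argument also treats their regression theorem, which needs a correction. Under its hypotheses, with the moment bound imposed at all design points, convergence holds exactly when the process is tight along two edges of the parameter rectangle. Their Condition A2 ensures this, and a Nadaraya–Watson example shows that it can otherwise fail.

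## 1 Introduction : Tightness in Scale Space

A curve estimate $\hat f_h(x)$, regarded as a function of both the bandwidth $h$ and the location $x$, is called the *empirical scale space surface*. Chaudhuri and Marron (2000), henceforth CM, made its expectation the target of inference. Their justification of the SiZer method rests on the weak convergence of

$$U_n(h,x)=n^{1/2}\left[\frac{\partial^m \hat f_h(x)}{\partial x^m}-\frac{\partial^m E\{\hat f_h(x)\}}{\partial x^m}\right].$$

Here $m\ge0$ is fixed and $(h,x)$ ranges over $T=H\times I$, where $H=[a,b]\subset(0,\infty)$ and $I=[c,d]$. Convergence takes place in the space $\mathcal C(T)$ of continuous functions with the supremum norm. We quote hypotheses and theorem numbers from the manuscript version of CM.

The difficulty is tightness. CM bound the increments of $U_n$ over rectangles and invoke the criterion of Bickel and Wichura (1971), which rests on a multiparameter maximal inequality. They then use an entropy integral to obtain continuity of the limit. That criterion concerns processes vanishing on the lower boundary [see Lachout (1988)]. Since $U_n$ does not vanish there, the edges $h=a$ and $x=c$ need a further argument.

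Another route is the Donsker theorem for classes that are Lipschitz in a parameter [see e.g. van der Vaart (1998), Chapter 19]. It depends on chaining, and on a first derivative bound in $h$ that CM's Theorem 3.1 does not assume. For the wrapped Gaussian kernel on the circle, Huckemann et al. (2016) reduce the problem to a single bandwidth through the heat equation, which is special to that kernel.

In this paper we replace these tools by the fundamental theorem of calculus and one variance computation. The same step controls the interior, the edges and the sample paths of the limit. For density estimation we obtain CM's Theorem 3.1 in full, including triangular arrays, and their Theorem 3.3 without its extra Condition A1. As usual, a kernel is an integrable function; CM's stated convention is that it is usually a symmetric density, and we need neither positivity nor symmetry. We do not prove their regression Theorem 3.2 as printed, because it is false in that generality. We prove it with an edge condition that is necessary and sufficient.

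The ingredients are classical. Deriving tightness from a moment bound in a compactly embedded space is a standard device [see e.g. Furlan and Mourrat (2017)], and Marcus (1985) connected Sobolev spaces with Donsker classes. The integral representation below is familiar from numerical integration [see Zaremba (1968), Hickernell (1998)]. Lemma 2.2 uses an interpolation argument of Gagliardo–Nirenberg type [see Nirenberg (1959)]. Our contribution is to show that CM's own hypotheses put the density surface in a space where this device applies.

Section 2 gives the representation and Section 3 the theorems. Section 4 has two counterexamples, which are not needed for the proofs in Section 5.

## 2 The Scale Space Surface as an Integral

Enlarge $T$ to $T^+=[a-1,b]\times[c-1,d]$. Write $|T^+|$ for its area and $\|\cdot\|$ for the norm of $L^2(T^+)$. For $v\in L^2(T^+)$, set

$$Jv(h,x)=\int_{a-1}^{h}\int_{c-1}^{x}v(s,t)\,dt\,ds,\qquad (h,x)\in T .$$

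**Lemma 2.1 :** *The function $Jv$ is continuous, and $\sup_T|Jv|\le|T^+|^{1/2}\|v\|$. If $V_n$ are random functions with $\|V_n\|=O_P(1)$, then the sequence $JV_n$ is tight in $\mathcal C(T)$.*

Every smooth surface has the form $Jv$. Suppose that $u$ and its partial derivatives $u_h,u_x,u_{hx}$ are continuous on $T$, and define on $T^+$

$$Du(s,t)=\begin{cases}u(a,c), & s<a,\ t<c,\\ u_h(s,c), & s\ge a,\ t<c,\\ u_x(a,t), & s<a,\ t\ge c,\\ u_{hx}(s,t), & s\ge a,\ t\ge c.\end{cases}$$

Integrating over the four pieces gives $JDu=u$, and

$$(A)\qquad \|Du\|^2=u(a,c)^2+\int_H u_h(s,c)^2\,ds+\int_I u_x(a,t)^2\,dt+\iint_T u_{hx}^2 .$$

Now consider the density estimate $\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\}$. An observation at $y$ contributes to its $m$-th derivative the surface

$$\phi_y(h,x)=h^{-m-1}K^{(m)}\{(x-y)/h\}.$$

The following condition is the hypothesis of CM's Theorem 3.1, with the words "smooth kernel" spelled out.

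**Condition K :** *The kernel $K$ is integrable and has $m+2$ continuous derivatives. The functions*

$$\frac{\partial^m h^{-1}K(x/h)}{\partial x^m}\qquad\text{and}\qquad\frac{\partial^{m+2}h^{-1}K(x/h)}{\partial h\,\partial x^{m+1}}$$

*are bounded on $H\times(-\infty,\infty)$.*

**Lemma 2.2 :** *Under Condition K, $B=\sup_y\|D\phi_y\|^2$ is finite.*

CM's Condition A1 adds that the first derivatives of $\phi_y$ in $h$ and $x$ are uniformly bounded. In that case, which includes the Gaussian kernel and all smooth compactly supported kernels, the lemma is immediate from (A). Its proof is needed only to reach the full generality of Condition K.

## 3 Weak Convergence of the Surface and Its Derivatives

We begin with the main theorem.

**Theorem 3.1 :** *Let $X_1,\dots,X_n$ be i.i.d. with distribution $F_n$, where $F_n$ converges weakly to $F$, and assume Condition K. Then $U_n$ converges weakly in $\mathcal C(T)$ to a Gaussian process $Z$ with zero mean and covariance*

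$$cov(p,q)=COV\{\phi_X(p),\phi_X(q)\},\qquad p,q\in T,$$

*where $X$ has distribution $F$. Moreover, $E\sup_TU_n^2\le|T^+|B$ for every $n$.*

Since $F_n$ may vary with $n$, the theorem covers the bootstrap.

For regression, let $(Y_i,X_i)$, $1\le i\le n$, be i.i.d. with distribution $G_n$. Let $\hat f_h(x)=n^{-1}\sum_iY_iW_n(h,x,X_i)$, where the weights may depend on the whole design $\mathbf X=(X_1,\dots,X_n)$. As in CM, the centering in $U_n$ is conditional on $\mathbf X$. Put

$$\varepsilon_i=Y_i-E(Y_i|X_i),\qquad \sigma_i^2=VAR(Y_i|X_i),\qquad w_i(h,x)=\partial_x^mW_n(h,x,X_i),$$

so that $U_n=n^{-1/2}\sum_i\varepsilon_iw_i$. The weights are smooth, in the sense that $w_i$, $\partial_hw_i$, $\partial_xw_i$ and $\partial_h\partial_xw_i$ are continuous on $T$. CM's hypotheses are the following.

- **(R1)** For some $\rho>0$, $E(|\varepsilon_i|^{2+\rho}\mid X_i)$ is bounded by a constant independent of $n$.
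- **(R2)** For all $p,q\in T$, $n^{-1}\sum_i\sigma_i^2w_i(p)w_i(q)$ converges in probability to a covariance function $cov(p,q)$.
- **(R3)** For all $p\in T$, $n^{-1-\rho/2}\max_i|w_i(p)|^\rho\sum_iw_i(p)^2\to0$ in probability.
- **(R4)** $\sigma_i^2(\partial_h\partial_xw_i)^2\le M(X_i)$ on $T$, where $\sup_nE_{G_n}M(X_i)<\infty$.

CM write (R1) as a supremum over design values in $I$. Their proof applies it to every $X_i$, and we read it in that way. Their Condition A2 requires the domination in (R4) for $\partial_hw_i$ and $\partial_xw_i$ as well.

**Theorem 3.2 :** *Assume (R1)–(R4). Then $U_n$ converges weakly in $\mathcal C(T)$ to a Gaussian process $Z$ with zero mean and covariance $cov$ if and only if the edge processes $U_n(\cdot,c)$ and $U_n(a,\cdot)$ are tight in $\mathcal C(H)$ and $\mathcal C(I)$. This holds whenever*

$$(B)\qquad n^{-1}\sum_{i=1}^n\sigma_i^2\left[\int_H\{\partial_hw_i(s,c)\}^2ds+\int_I\{\partial_xw_i(a,t)\}^2dt\right]=O_P(1),$$

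*and in particular under Condition A2.*

For common smoothers (B) is automatic, because (R1) bounds the $\sigma_i^2$. For Priestley–Chao weights under Condition K, we have $w_i=\phi_{X_i}$, and Lemma 2.2 gives (B). For local polynomial weights with a smooth kernel and a design in a fixed bounded interval, Cramer's rule gives (B), provided the determinant of the local moment matrix stays away from zero on $T$ with probability tending to one. This proviso holds for the Nadaraya–Watson estimate with a positive kernel.

The last theorem is the one on which CM base their simultaneous tests.

**Theorem 3.3 :** *Assume the hypotheses of Theorem 3.1, or (R1)–(R4) and (B). Then $Z$ has continuous paths, and $\sup_T|U_n|$ converges weakly to the finite random variable $\sup_T|Z|$.*

## 4 Two Examples

**Example 4.1 :** *Conditions (R1)–(R4) alone do not imply weak convergence, even for Nadaraya–Watson weights with a smooth, positive, symmetric density as kernel.*

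Take $m=0$, $H=[1,2]$, $I=[0,1]$ and $\tau_n=100^n$. Let $\eta$ be smooth and supported in $[-1,1]$, with $0\le\eta\le1=\eta(0)$. Choose such a kernel $K$ to be proportional, for $u\ge1$, to

$$u^{-2}\Big[1+\sum_{k\ge1}\eta\{\tau_k^{-1/2}(\tau_k-u)-2\}\Big].$$

Under $G_n$, let $X$ be uniform on $\{\tau_n,3\tau_n\}$, and let $Y$ be an independent symmetric sign. For $(h,x)\in T$, the point $(\tau_n-x)/h$ can meet only the $n$-th bump, and $(3\tau_n-x)/h$ meets none. The ratio of the kernel values at these two points is therefore

$$R_n(h,x)=\Big(\frac{3\tau_n-x}{\tau_n-x}\Big)^2\Big[1+\eta\Big\{\tau_n^{-1/2}\Big(\tau_n-\frac{\tau_n-x}{h}\Big)-2\Big\}\Big].$$

We have $9\le R_n\le19$, and $R_n\to9$ at each fixed point of $T$. Uniformly on $T$,

$$\partial_hR_n=O(\tau_n^{1/2}),\qquad\partial_xR_n=O(\tau_n^{-1/2}),\qquad\partial_h\partial_xR_n=O(1).$$

If $\nu_n$ is the fraction of design points equal to $\tau_n$, the two weights are $R_n/(\nu_nR_n+1-\nu_n)$ and $1/(\nu_nR_n+1-\nu_n)$. By the chain rule, they and their mixed derivatives are bounded by a constant. Since $\nu_n\to1/2$ in probability, (R1)–(R4) hold with $cov\equiv41/25$.

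Now $U_n=(R_nA_n+A_n')/(\nu_nR_n+1-\nu_n)$, where $A_n$ and $A_n'$ are $n^{-1/2}$ times the sums of the responses at the two design points. They converge jointly to independent $N(0,1/2)$ variables $A$ and $A'$. For $h_n=(1-2\tau_n^{-1/2})^{-1}$, we have $R_n(h_n,0)=18$, while $R_n(1,0)=9$. Hence $U_n(h_n,0)-U_n(1,0)$ converges weakly to $\frac9{95}(A-A')$, although $h_n\to1$. So $U_n$ is not tight.

**Example 4.2 :** *Theorem 3.1 fails if the "kernel" may be any smooth function obeying the two derivative bounds.*

The mechanism is that of Durst and Dudley (1981). Take $m=0$, $H=[1/4,1]$, $I=[0,1]$, and a smooth $K$ equal to $\cos\sqrt{|u|}$ for $|u|\ge1$. Both derivative bounds hold. Let $F_n=F$ put mass $\pi_k=k^{-1/3}-(k+1)^{-1/3}$ at $100^k$ for $k\ge1$, and let $\hat\pi_k$ be the empirical masses. For $s\in[1,2]$,

$$U_n(s^{-2},0)=s^2n^{1/2}\sum_k(\hat\pi_k-\pi_k)\cos(10^ks).$$

Any interval of length $(8\pi/3)10^{-k}$ contains a closed interval of length $(2\pi/3)10^{-k}$ on which $\cos(10^ks)$ has a prescribed sign and modulus at least $1/2$. By nesting such intervals, one $s$ matches the signs of all the $\hat\pi_k-\pi_k$. At most $n$ atoms are observed and $\pi_k$ decreases, so

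$$\sup_T|U_n|\ge\tfrac12n^{1/2}\sum_{k>n}\pi_k=\tfrac12n^{1/2}(n+1)^{-1/3}\longrightarrow\infty .$$

## 5 Appendix : The Proofs

Besides the Arzelà–Ascoli theorem and the Cramér–Wold device, we use two textbook facts [see Billingsley (1999, 1995)].

- *Prohorov's theorem.* A sequence in $\mathcal C(T)$ converges weakly if and only if it is tight and its finite dimensional distributions converge.
- *Lyapunov's theorem.* If $\zeta_{n1},\dots,\zeta_{nn}$ are independent and centered, with $\sum_iE\zeta_{ni}^2\to v\ge0$ and $\sum_iE|\zeta_{ni}|^{2+\rho}\to0$ for some $\rho>0$, then $\sum_i\zeta_{ni}$ converges weakly to $N(0,v)$.

**Proof of Lemma 2.1 :** Let $Q_p$ be the rectangle of integration in $Jv(p)$. By the Cauchy–Schwarz inequality,

$$|Jv(p)|\le|T^+|^{1/2}\|v\|,\qquad|Jv(p)-Jv(q)|\le|Q_p\triangle Q_q|^{1/2}\|v\| .$$

The area $|Q_p\triangle Q_q|$ is at most a constant times $|p-q|$. So $\{Jv:\|v\|\le\lambda\}$ is bounded and equicontinuous, and has compact closure. The probability that $JV_n$ lies outside this closure is at most $Pr(\|V_n\|>\lambda)$, which is uniformly small for large $\lambda$. □

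**Proof of Lemma 2.2 :** Write $g=K^{(m)}$, and let $C$ denote constants independent of $y$. Condition K says that $g$ and $r(u)=(m+2)g'(u)+ug''(u)$ are bounded. Integrating $\frac{d}{dt}\{t^{m+2}g'(tu)\}=t^{m+1}r(tu)$ over $0\le t\le1$ shows that $g'$ is bounded, and hence so is $ug''(u)$. This bounds every term of (A) for $\phi_y$ except the second. For that term it suffices to show $\int_H\gamma'^2\le C$, where $\gamma(h)=g(z/h)$ and $z=c-y$. We may assume $z\ne0$.

Let $\psi$ be a smooth even density supported in $[-1,1]$. Then $\tilde g=g*\psi=K*\psi^{(m)}$ is integrable. We have $|g(u)-\tilde g(u)|\le C/|u|$: for $|u|\ge2$ by Taylor's formula and the bound on $ug''(u)$, and for $|u|<2$ because $g$ is bounded. On $H'=[a/2,2b]$, the substitution $u=z/h$ therefore gives

$$|z|\int_{H'}|\gamma|\le4b^2\int|\tilde g|+C\le C .$$

Also $|\gamma''(h)|=|z|h^{-3}|2g'(u)+ug''(u)|\le C|z|$ on $H'$. Together these give $\int_{H'}|\gamma\gamma''|\le C$.

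Fix a smooth $\chi\ge0$ that equals $1$ on $H$ and vanishes outside $H'$. Since $\gamma'^2=(\gamma^2/2)''-\gamma\gamma''$, integration by parts yields

$$\int_H\gamma'^2\le\int\chi\gamma'^2=\frac12\int\chi''\gamma^2-\int\chi\gamma\gamma''\le C .\qquad\square$$

**Proof of Theorem 3.1 :** On $[u,u+1]$, the kernel differs from its Taylor polynomial of degree $m-1$ at $u$ by at most $\sup|K^{(m)}|$. These polynomials thus have uniformly bounded $L^1$ norms there, and hence bounded coefficients. So $K,\dots,K^{(m)}$ are bounded, and differentiation under the expectation gives $U_n=n^{-1/2}\sum_i(\phi_{X_i}-E\phi_{X_i})$.

By Lemma 2.2 and Fubini's theorem, $U_n=JV_n$, where

$$V_n=n^{-1/2}\sum_{i=1}^n(D\phi_{X_i}-E\,D\phi_{X_i})$$

almost everywhere on $T^+$. Variances of independent summands add, so

$$E\|V_n\|^2=\iint_{T^+}VAR\{D\phi_{X_1}(s,t)\}\,ds\,dt\le E\|D\phi_{X_1}\|^2\le B .$$

Markov's inequality and Lemma 2.1 give tightness, and Lemma 2.1 also gives the bound on $E\sup_TU_n^2$.

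Next fix points $p_1,\dots,p_k\in T$ and reals $\alpha_1,\dots,\alpha_k$, and put $\theta(y)=\sum_j\alpha_j\phi_y(p_j)$. Then

$$\sum_j\alpha_jU_n(p_j)=n^{-1/2}\sum_i\{\theta(X_i)-E\theta(X_i)\}.$$

Since $\theta$ is bounded and continuous, the variance tends to $VAR_F\,\theta(X)$, and the third absolute moments of the summands add up to $O(n^{-1/2})$. Lyapunov's theorem and the Cramér–Wold device give the stated finite dimensional limits. Prohorov's theorem finishes the proof. □

**Proof of Theorem 3.2 :** Given $\mathbf X$, the variable $\sum_j\alpha_jU_n(p_j)$ is a sum of independent centered terms. By (R2), its conditional variance tends in probability to $v=\sum_{j,l}\alpha_j\alpha_l\,cov(p_j,p_l)$. By (R1), its conditional Lyapunov sum is at most a constant times $\sum_jn^{-1-\rho/2}\sum_i|w_i(p_j)|^{2+\rho}$, which tends to zero in probability by (R3).

Every subsequence has a further subsequence along which both limits hold almost surely. Along it, the conditional characteristic function tends almost surely to that of $N(0,v)$. Bounded convergence now gives the finite dimensional limits, so weak convergence is equivalent to tightness.

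For $S=T$ or $S=T^+$, conditional independence gives

$$(C)\qquad E\big(\|1_S\,DU_n\|^2\mid\mathbf X\big)=n^{-1}\sum_{i=1}^n\sigma_i^2\,\|1_S\,Dw_i\|^2 .$$

If the right side, say $\Lambda_n$, is $O_P(1)$, then so is $\|1_SDU_n\|$. Indeed, the conditional Markov inequality gives $Pr(\|1_SDU_n\|>\lambda)\le Pr(\Lambda_n>\lambda)+1/\lambda$.

For $S=T$, (R4) bounds $E\Lambda_n$. By Lemma 2.1, the sequence

$$J(1_TDU_n)(h,x)=U_n(h,x)-U_n(h,c)-U_n(a,x)+U_n(a,c)$$

is tight. Sums and continuous images of tight sequences are tight, so $U_n$ is tight exactly when its two edges are.

Finally assume (B), and take $S=T^+$ in (C). Of the four terms arising from (A), the first is $O_P(1)$ by (R2), the middle two by (B), and the last by (R4). Hence $U_n=JDU_n$ is tight. Condition A2 bounds the expectation of the left side of (B), and so implies (B). □

**Proof of Theorem 3.3 :** The limit $Z$ was obtained as a random element of $\mathcal C(T)$, and the supremum norm is a continuous function on that space. □

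## REFERENCES

BICKEL, P. J. AND WICHURA, M. J. (1971). Convergence criteria for multiparameter stochastic processes and some applications. *The Annals of Mathematical Statistics*, **42**, 1656–1670.

BILLINGSLEY, P. (1995). *Probability and Measure*, 3rd ed. Wiley : New York.

BILLINGSLEY, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley : New York.

CHAUDHURI, P. AND MARRON, J. S. (2000). Scale space view of curve estimation. *The Annals of Statistics*, **28**, 408–428.

DURST, M. AND DUDLEY, R. M. (1981). Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probability and Mathematical Statistics*, **1**, 109–115.

FURLAN, M. AND MOURRAT, J.-C. (2017). A tightness criterion for random fields, with application to the Ising model. *Electronic Journal of Probability*, **22**. arXiv:1502.07335.

HICKERNELL, F. J. (1998). A generalized discrepancy and quadrature error bound. *Mathematics of Computation*, **67**, 299–322.

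HUCKEMANN, S., KIM, K.-R., MUNK, A., REHFELDT, F., SOMMERFELD, M., WEICKERT, J. AND WOLLNIK, C. (2016). The circular SiZer, inferred persistence of shape parameters and application to early stem cell differentiation. *Bernoulli*, **22**, 2113–2142.

LACHOUT, P. (1988). Billingsley-type tightness criteria for multiparameter stochastic processes. *Kybernetika*, **24**, 363–371.

MARCUS, D. J. (1985). Relationships between Donsker classes and Sobolev spaces. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **69**, 323–330.

NIRENBERG, L. (1959). On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, **13**, 115–162.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

ZAREMBA, S. K. (1968). Some applications of multidimensional integration by parts. *Annales Polonici Mathematici*, **21**, 85–96.
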